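# Minimax Prediction of Unseen Interventions with Half-Shifted Reversible Diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Stein-type kernel deviation from stationarity (SKDS) vanishes only for reversible diffusions, yet models learned with it are used to predict interventions in non-reversible systems. We determine what the reversible fit says about such systems when the noise is additive. Applying *half* of a shift to the reversible model gives a prediction whose Fisher divergence from the truth is the same for every drift compatible with the observational law. We prove that this is the unique minimax prediction, with a quarter of the worst-case risk of the full shift. It remains minimax after training shifts on up to $d-2$ other variables, provided these are fitted with zero SKDS or come from a linear SDE. If the stream coefficient is bounded by $\kappa$, the optimal fraction of the shift is $\max\{1/2,\,1/(1+\kappa^2)\}$. For $d\ge3$, we also characterize the closure of the set of all possible interventional laws.

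## 1 Introduction

A causal model should predict the outcome of experiments that have not been performed. For systems with feedback, one way to build such a model is to regard the data as draws from the stationary law $\mu$ of a stochastic differential equation (SDE)

$$dX_t=b(X_t)\,dt+\sigma\,dB_t, \tag{1}$$

and to represent an experiment by a change of the coefficients (Sokol and Hansen, 2014; Varando and Hansen, 2020; Lorch et al., 2024). The basic example is a *shift*, which replaces $b$ by $b+\delta$.

Bleile et al. (2026) learn such models by minimizing the SKDS. They show that it is zero exactly when the diffusion is reversible with stationary law $\mu$. Among the many drifts that explain $\mu$, the loss therefore selects the one with zero stream coefficient. This choice does not affect the observational fit, but it does affect every interventional prediction, and systems with directed interactions are rarely reversible.

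This raises a question. *If the true system is not reversible, what does the reversible fit tell us about an unseen intervention, and how should it be used to predict one?*

We answer both parts for arbitrary nonlinear drifts and interventions of any size. Theorem 4 describes all interventional laws that remain possible, up to closure. Theorem 5 shows that the best prediction comes from keeping the reversible model and halving the shift. No other prediction, from a reversible model or otherwise, does as well in the worst case. Theorem 6 gives the exact answer when the irreversibility is bounded. We first fix the setting and review related work.

## 2 Background

We take $\sigma=I_d$. Any constant invertible $\sigma$ reduces to this case by the substitution $x\mapsto\sigma^{-1}x$. Throughout, $\mu$ is a smooth positive probability density on $\mathbb R^d$ such that

$$|\nabla\log\mu(x)|\le C(1+|x|),\qquad \frac{\langle x,\nabla\log\mu(x)\rangle}{|x|}\to-\infty\quad\text{as }|x|\to\infty. \tag{2}$$

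This covers all finite Gaussian mixtures and implies that $\mu$ has all exponential moments. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the norm of $L^2(\mu)$. The space $H^1(\mu)$ consists of the weakly differentiable $f$ with $\|f\|+\|\nabla f\|<\infty$.

A *prediction* is a positive $C^1$ probability density $q$. Its loss at the true law $\nu$ is the Fisher divergence used in score matching (Hyvärinen, 2005),

$$F(\nu\,\|\,q)=\mathbb E_\nu|\nabla\log\nu-\nabla\log q|^2 .$$

**Compatible Drifts.** The generator of (1) is $\mathcal Lf=\langle b,\nabla f\rangle+\frac12\Delta f$, with formal adjoint $\mathcal L^*$. Let $\mathcal B$ be the set of smooth drifts of at most linear growth with $\mathcal L^*\mu=0$. A smooth skew-symmetric matrix field $c$, the *stream coefficient* (Gorham et al., 2019), defines a drift $b_c$ by

$$2(b_c)_k=\partial_k\log\mu+\mu^{-1}\textstyle\sum_i\partial_i(\mu c_{ik}).$$

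For this drift, skew-symmetry gives

$$2\mathcal L^*(\mu f)=\operatorname{div}\big(\mu\,(I-c)\nabla f\big). \tag{3}$$

In particular, $b_c\in\mathcal B$ whenever $c$ is constant outside a compact set.

**The Reversible Fit.** The SKDS operator is $\mathcal Sg=2\langle b,g\rangle+\operatorname{div}g$. The SKDS is the squared supremum of

$$\mathbb E_\mu[\mathcal Sg]=\mathbb E_\mu\langle 2b-\nabla\log\mu,\,g\rangle$$

over the unit ball of a reproducing kernel Hilbert space. For the kernels of Bleile et al. (2026, Theorem 7), it vanishes exactly at $b_0=\frac12\nabla\log\mu$. Under a constant shift $t$, this model predicts

$$\mu_t(x)\propto e^{2\langle t,x\rangle}\mu(x).$$

More generally, let $C$ be a constant skew matrix. By (3),

$$b_C+\delta\ \text{ has stationary density }\ \mu_t,\qquad t=(I-C)^{-1}\delta. \tag{4}$$

Every stable linear drift $Ax$ with stationary covariance $\Sigma$ is of the form $b_C$, with $C=I+2A\Sigma$.

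**Identifiability.** Existing theory mostly gives conditions under which the drift is determined. A known graph without 2-cycles suffices for linear drifts (Dettling et al., 2023). For nonlinear drifts it suffices under acyclicity or a concavity condition on $\mu$ (Schwank and Drton, 2026a,b). Zweig et al. (2025) and Salehkaleybar (2026) count the interventions needed in parametric classes. Van Seeventer and Salehkaleybar (2026) study which edge signs are determined in linear models. We impose neither a graph nor a parametric form, so the drift is not identified.

**Response Bounds.** Bogachev et al. (2014, 2017) bound distances between stationary laws by the difference of their drifts. In our notation, the basic estimate of this kind is $F(\nu\|\mu)\le4\,\mathbb E_\nu|\delta|^2$. Related inequalities for non-equilibrium response appear in Dechant and Sasa (2020) and Owen et al. (2020). Proposition 3 below localizes the integration by parts behind the Fisher estimate to level sets, a technique going back to Talenti (1976). Our contributions are its converse and the minimax theorems, which to our knowledge are new.

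## 3 Possible Outcomes of an Intervention

In this section, $\delta$ may be any bounded smooth vector field. For every $b\in\mathcal B$, the drift $b+\delta$ has a unique stationary density $\nu_{b,\delta}$. This fact and all results below are proved in the supplement.

**Definition 1** (Identified set). The identified set of the intervention $\delta$ is $\mathcal I_\delta=\{\nu_{b,\delta}:b\in\mathcal B\}$.

**Example 2** (A rotating system). Let $d=2$, let $J$ be rotation by a right angle, and let $b(x)=-(I-\kappa J)x$. The stationary law is $\mathcal N(0,I/2)$ for every $\kappa\in\mathbb R$. A constant shift $\delta$ moves the mean to $(\delta+\kappa J\delta)/(1+\kappa^2)$. These means lie on the circle with diameter $[0,\delta]$. The reversible fit predicts the endpoint $\delta$, whereas the safest prediction is the center $\delta/2$.

### 3.1 An Exact Identity

The circle in Example 2 has a counterpart for every nonlinear drift.

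**Proposition 3** (Level-set identity). *Let $b\in\mathcal B$, $\nu=\nu_{b,\delta}$ and $\rho=\nu/\mu$. Then $\rho\in H^1(\mu)$, with norm bounded in terms of $\mu$ and $\sup|\delta|$ only, and*

$$\mathbb E_\nu\big[\,|\nabla\log\rho-\delta|^2\,\big|\,\rho\,\big]=\mathbb E_\nu\big[\,|\delta|^2\,\big|\,\rho\,\big]. \tag{5}$$

*In particular, for constant $\delta$,*

$$F(\nu_{b,\delta}\,\|\,\mu_{\delta/2})=|\delta|^2\qquad\text{for every }b\in\mathcal B. \tag{6}$$

### 3.2 Characterization

In a limit of such laws, (5) can become an inequality. No other constraint survives.

**Theorem 4** (Closure of the identified set). *Let $d\ge3$. A probability density $\nu=\rho\mu$ lies in the total variation closure of $\mathcal I_\delta$ if and only if $\rho\in H^1(\mu)$ and*

$$\mathbb E_\nu\big[\,|\nabla\log\rho-\delta|^2\,\big|\,\rho\,\big]\le\mathbb E_\nu\big[\,|\delta|^2\,\big|\,\rho\,\big]\qquad\nu\text{-a.s.} \tag{7}$$

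*The approximating drifts can be chosen to equal $b_0$ outside compact sets.*

Optimizing a bounded expectation $\mathbb E_\nu f$ subject to (7) therefore gives sharp bounds on the effect of the intervention.

Condition (7) can be read in terms of the SKDS. Evaluated at $\nu$, the SKDS functional of the intervened reversible model is $g\mapsto\mathbb E_\nu\langle2\delta-\nabla\log\rho,g\rangle$. Zero loss requires it to vanish for all $g$. Compatibility with *some* drift requires, up to closure, only that it be nonnegative on the fields $g=\varphi(\rho)\nabla\rho$ with $\varphi\ge0$.

For example, let $\delta$ be constant and nonzero. The tilt $\mu_t$ satisfies (7) exactly when $t$ lies in the ball with diameter $[0,\delta]$. A ratio $\rho=e^{h(\langle\delta,x\rangle)}$, with $h$ smooth and strictly increasing, satisfies (7) exactly when $h'\le2$ everywhere. Thus (7) is strictly stronger than its average, the bound $F(\nu\|\mu_{\delta/2})\le|\delta|^2$.

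## 4 Predicting Unseen Shifts

### 4.1 The Half Shift Is Minimax

Let $\delta\ne0$ be a constant test shift. The training shifts span a subspace $T$ orthogonal to $\delta$, as happens when training and test interventions have different targets. We assume that the training laws agree with those of a drift $b_*=b_{C_*}$ with constant $C_*$. This covers three cases:

1. There are only observational data, so $T=\{0\}$. The true drift is arbitrary.
2. The SKDS can be made zero in all training environments simultaneously. Then $C_*=0$, although the true drift need not be reversible.
3. The data come from any stable linear SDE.

We give the learner the stationary law under *every* shift in $T$. The remaining candidates are

$$\mathcal B_T=\{b\in\mathcal B:\ \nu_{b,\tau}=\nu_{b_*,\tau}\text{ for all }\tau\in T\}.$$

**Theorem 5** (Unique minimax prediction). *If $\dim T\le d-2$, then every prediction $q$ satisfies*

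$$\sup_{b\in\mathcal B_T}F(\nu_{b,\delta}\,\|\,q)\ \ge\ |\delta|^2+F(\mu_{\delta/2}\,\|\,q). \tag{8}$$

*Hence the minimax risk is $|\delta|^2$, and $\mu_{\delta/2}$ is the only prediction that attains it.*

By (6), the same conclusion holds for every class between $\mathcal B_T$ and $\mathcal B$, such as the class defined by finitely many training shifts. The optimal prediction uses only $\mu$ and $\delta$. Shifts of $d-2$ other variables do not lower the minimax risk at all.

The dimension bound is sharp. Put $M=(I-C_*)^{-1}$, and let $b\in\mathcal B_T$ and $\tau\in T$. Both $\mu(b-b_*)$ and $\mu_{M\tau}(b-b_*)$ are divergence-free, so

$$\langle M\tau,\,b-b_*\rangle=0. \tag{9}$$

If $\dim T=d-1$, then $\mu(b-b_*)$ points in one fixed direction and is constant along it. Since it is integrable, it vanishes, and the minimax risk drops to zero.

### 4.2 Bounded Irreversibility

Let $\mathcal B_T^\kappa$ consist of the drifts $b_c\in\mathcal B_T$ with $\sup_x\|c(x)\|_{\rm op}\le\kappa$.

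**Theorem 6** (Optimal fraction of the shift). *Let $C_*=0$, $\dim T\le d-2$ and $\kappa>0$. Put $\lambda=\max\{1/2,\,1/(1+\kappa^2)\}$. Then $\mu_{\lambda\delta}$ is the unique minimax prediction over $\mathcal B_T^\kappa$, and*

$$\min_q\sup_{b\in\mathcal B^\kappa_T}F(\nu_{b,\delta}\|q)=4\lambda(1-\lambda)|\delta|^2,\qquad \sup_{b\in\mathcal B^\kappa_T}F(\nu_{b,\delta}\|\mu_\delta)=\frac{4\kappa^2}{1+\kappa^2}|\delta|^2 .$$

Table 1 compares the predictions. Without a bound on $c$, the full shift is no better in the worst case than ignoring the intervention, even when the training SKDS is exactly zero.

| Prediction | Over $\mathcal B_T$ | Over $\mathcal B_T^\kappa$, $\kappa\le1$ |
|---|---|---|
| No shift, $\mu$ | $4$ | $4$ |
| Full shift, $\mu_\delta$ | $4$ | $4\kappa^2/(1+\kappa^2)$ |
| Half shift, $\mu_{\delta/2}$ | $1$ | $1$ |
| Minimax | $1$ | $4\kappa^2/(1+\kappa^2)^2$ |

*Table 1: Worst-case Fisher risk in units of $|\delta|^2$, for $C_*=0$ and $\dim T\le d-2$.*

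### 4.3 Means and Wasserstein Distance

Bleile et al. (2026) evaluate predictions by the error of the mean and by the Wasserstein-2 distance $\mathcal W_2$. For linear systems, the half shift is optimal for these losses too.

**Corollary 7** (Linear ground truth). *Let $\mu=\mathcal N(0,\Sigma)$ and $\dim T\le d-2$, and put $N=((2M-I)T)^\perp$. For every $b\in\mathcal B_T$, linear or not, the mean of $\nu_{b,\delta}$ lies in*

$$\{\Sigma(\delta+w):\ w\in N,\ |w|\le|\delta|\}.$$

*Linear drifts in $\mathcal B_T$ attain all points with $|w|=|\delta|$, except at most one. Consequently, the mean $\Sigma\delta$ of $\mu_{\delta/2}$ is minimax in every norm. If $T=\{0\}$, then $\mu_{\delta/2}$ is also minimax for $\mathcal W_2$, with risk $\|\Sigma\|_{\rm op}|\delta|$.*

## 5 Conclusion

The reversible model selected by the SKDS is useful for non-reversible systems in two precise senses. Its Stein functional determines the closure of the set of possible interventional laws, and its response to half of a shift is the minimax prediction.

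The results concern population laws, additive noise and drift interventions of known size. A protocol that recalibrates the shift to a held-out mean, as in the benchmark of Bleile et al. (2026), would undo the halving. The extremal drifts in Theorems 4–6 oscillate rapidly, so sparsity or a fixed Lipschitz bound may lower the risk. Those in Corollary 7 are linear. For training laws outside the setting of Section 4.1, identity (6) still holds, but we do not claim that the half shift is optimal.

---

# Supplementary Materials

## A ADDITIONAL BACKGROUND

### A.1 Stationary Densities

For a smooth drift of at most linear growth, a probability density $\nu$ is stationary if and only if $\mathcal L^*\nu=0$ in distributions. There is at most one such density, and it is smooth and positive (Bogachev et al., 2015). It exists if and only if the hitting time of a ball has finite mean (Khasminskii, 2012, Chapter 4). Existence is therefore unaffected by changing the drift on a compact set.

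We use cutoffs $\chi_R(x)=\chi(x/R)$ for $R\ge1$. Here $\chi\in C_c^\infty$ is radially nonincreasing, takes values in $[0,1]$, and equals $1$ on the unit ball. By linear growth, $\mathcal L\chi_R$ is bounded uniformly in $R$.

### A.2 Sobolev Functions

Cutoff and mollification show that $C_c^\infty$ is dense in $H^1(\mu)$. We also use two standard facts.

- If $u\in H^1(\mathbb R^d)$ and $\varepsilon>0$, there is a Lipschitz function within $\varepsilon$ of $u$ in $H^1$ that equals $u$ outside a set of measure $\varepsilon$ (Evans and Gariepy, 1992, Section 6.6.3).
- If $u\in H^1_{\rm loc}$, then $\nabla u=0$ a.e. on the preimage of any null set. For Lipschitz $\Theta$, one has $\nabla\Theta(u)=\Theta'(u)\nabla u$ a.e., where $\Theta'$ is set to zero wherever it is undefined.

**Lemma 8** (Compactness). *The embedding $H^1(\mu)\subset L^2(\mu)$ is compact. Consequently, $\mu$ satisfies a Poincaré inequality, and for each $\varepsilon>0$,*

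$$\|f\|\le\varepsilon\|\nabla f\|+C_\varepsilon\,\mathbb E_\mu|f|. \tag{10}$$

*Proof.* Let $z(x)=x/\sqrt{1+|x|^2}$. For $f\in C_c^\infty$,

$$-\int f^2\langle z,\nabla\log\mu\rangle\,d\mu=\int\big(f^2\operatorname{div}z+2f\langle z,\nabla f\rangle\big)\,d\mu\le(d+1)\big(\|f\|^2+\|\nabla f\|^2\big).$$

By (2), the weight on the left is bounded below and tends to infinity. Bounded subsets of $H^1(\mu)$ thus have uniformly small $L^2$ tails, and Rellich's theorem gives compactness. Both inequalities follow from compactness by the usual contradiction argument. ∎

## B PROOFS

### B.1 Proof of Proposition 3

**Lemma 9** (Chain rule). *Let $b\in\mathcal B$, let $w\in L^1(\mu)$ be smooth, and let $V\in L^1(\mu)\cap L^2_{\rm loc}$ be a vector field with $2\mathcal L^*(\mu w)=\operatorname{div}(\mu V)$ in distributions. For every nonnegative $\varphi\in C_c(\mathbb R)$,*

$$\int\varphi(w)\,|\nabla w-V/2|^2\,d\mu=\int\varphi(w)\,|V/2|^2\,d\mu. \tag{11}$$

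*In particular, $\|\sqrt{\varphi(w)}\,\nabla w\|\le\|\sqrt{\varphi(w)}\,V\|$.*

*Proof.* Choose $\Phi$ with $\Phi''=\varphi$ and $\Phi(0)=0$. Then $\Phi'$ is bounded and $\Phi(w)\in L^1(\mu)$. Since $\mathcal L^*\mu=0$, the operator $f\mapsto2\mu^{-1}\mathcal L^*(\mu f)$ is the Laplacian plus a first-order term. Therefore

$$2\mathcal L^*(\mu\Phi(w))=2\Phi'(w)\,\mathcal L^*(\mu w)+\mu\,\varphi(w)|\nabla w|^2 .$$

Testing against $\chi_R$ gives

$$\int\chi_R\,\varphi(w)\big(|\nabla w|^2-\langle V,\nabla w\rangle\big)\,d\mu=2\int\Phi(w)\,\mathcal L\chi_R\,d\mu+\int\Phi'(w)\langle V,\nabla\chi_R\rangle\,d\mu .$$

The right side tends to zero by dominated convergence. Complete the square and apply monotone convergence to obtain (11). The last assertion is the triangle inequality. ∎

*Proof of Proposition 3.* Suppose first that $b+\delta$ has a stationary density $\nu=\rho\mu$. Then $2\mathcal L^*(\mu\rho)=\operatorname{div}(2\mu\rho\delta)$, so Lemma 9 applies with $w=\rho$ and $V=2\rho\delta$. The two sides of (11) define the same Radon measure on $(0,\infty)$, so (11) holds for all Borel $\varphi\ge0$. Replacing $\varphi(s)$ by $\varphi(s)/s$ gives (5). Taking expectations gives (6).

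The choice $\varphi=1_{(0,m)}$ yields $\|\nabla(\rho\wedge m)\|\le2\sup|\delta|\,\|\rho\wedge m\|$. Since $\mathbb E_\mu\rho=1$, inequality (10) bounds $\rho\wedge m$ in $H^1(\mu)$ in terms of $\mu$ and $\sup|\delta|$. Now let $m\to\infty$.

It remains to prove existence. By Section A.1, each drift $b+\chi_n\delta$ has a stationary density $\rho_n\mu$. The bound just proved and Lemma 8 give a subsequence of $\rho_n$ that converges in $L^2(\mu)$. Its limit defines a probability density solving the stationary equation for $b+\delta$. ∎

### B.2 Proof of Theorem 4

Since $\nabla\rho=0$ a.e. on $\{\rho=0\}$, condition (7) is equivalent to

$$\int\varphi(\rho)\,\langle2\rho\delta-\nabla\rho,\,\nabla\rho\rangle\,d\mu\ge0\qquad\text{for all bounded Borel }\varphi\ge0. \tag{12}$$

It suffices to check (12) for $\varphi\in C_c(0,\infty)$.

We need three lemmas. The first shows that approximate solutions are close to true ones, uniformly over the drift. It adapts the truncation argument of Boccardo et al. (1992).

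**Lemma 10** (Stability). *Let $b_n\in\mathcal B$ have generators $\mathcal L_n$, and put $\rho_n=\nu_{b_n,\delta}/\mu$. Let $f_n$ be smooth functions with $f_n\to\rho$ in $L^2(\mu)$, where $\mathbb E_\mu\rho=1$. Suppose that*

$$2\mathcal L_n^*(\mu f_n)=\operatorname{div}\big(\mu(2f_n\delta+G_n)\big),\qquad\|G_n\|\to0 .$$

*Then $\rho_n\to\rho$ in $L^2(\mu)$, and $\nabla(\rho_n-f_n)\to0$ in $\mu$-measure.*

*Proof.* Lemma 9 applies to $w_n=\rho_n-f_n$ and $V_n=2w_n\delta-G_n$. By Proposition 3 and Lemma 8, the sequence $w_n$ is relatively compact in $L^2(\mu)$. Let $w$ be a limit point, so that $\mathbb E_\mu w=0$.

Choose a smooth nondecreasing $\Psi_\varepsilon$ that equals $0$ on $(-\infty,\varepsilon]$ and $1$ on $[2\varepsilon,\infty)$, with $\Psi_\varepsilon'\le2/\varepsilon$. Taking $\varphi=(\Psi_\varepsilon')^2$ gives

$$\|\nabla\Psi_\varepsilon(w_n)\|\le2\sup|\delta|\,\|w_n\Psi_\varepsilon'(w_n)\|+(2/\varepsilon)\|G_n\| .$$

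By weak lower semicontinuity,

$$\|\nabla\Psi_\varepsilon(w)\|\le8\sup|\delta|\;\mu(0<w\le2\varepsilon)^{1/2}.$$

The right side tends to zero with $\varepsilon$. The Poincaré inequality then shows that $1_{\{w>0\}}$ is a.e. constant. Since $w$ has mean zero, $w=0$.

Finally, take $0\le\varphi\le1$ with $\varphi=1$ on $[-1,1]$. Then $\|1_{\{|w_n|\le1\}}\nabla w_n\|\le\|V_n\|\to0$, which gives convergence in measure. ∎

The second lemma produces a prescribed flux by fine layering, a standard device in homogenization (Tartar, 2009).

**Lemma 11** (Realizing a flux). *Let $d\ge3$. Suppose $f\in H^1(\mu)$ and a vector field $Q\in L^2(\mu)$ satisfy $|\nabla f|^2\le\langle Q,\nabla f\rangle$ a.e. For every $\varepsilon>0$, there are $\tilde f\in C_c^\infty$ and a skew field $c\in C_c^\infty$ with*

$$\|\tilde f-f\|+\|(I-c)\nabla\tilde f-Q\|\le\varepsilon .$$

*Proof.* We first claim that for $p,q\in\mathbb R^d$ with $|p|^2\le\langle p,q\rangle$,

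$$\inf_{\xi,\,C_+,\,C_-}\ \max_\pm\big|(I-C_\pm)(p\pm\xi)-q\big|=0, \tag{13}$$

where $\xi\in\mathbb R^d$ and $C_\pm$ are skew. For $g\ne0$, the vectors $(I-C)g$ fill the hyperplane $g+g^\perp$. If $p=0$, a short nonzero $\xi\perp q$ therefore gives error $|\xi|$. If $p\ne0$, choose

$$\xi\perp2p-q,\qquad|\xi|^2=\langle p,q\rangle-|p|^2,\qquad\xi\ne\pm p .$$

This is possible because $d\ge3$. Both vectors $g=p\pm\xi$ are nonzero and satisfy $|g|^2=\langle g,q\rangle$, so the error can be made zero. This proves (13).

Enumerate a dense sequence of triples $(\xi^k,C_+^k,C_-^k)$, starting with the zero triple. Put

$$e_k=\max_\pm\big|(I-C_\pm^k)(\nabla f\pm\xi^k)-Q\big|\in L^2(\mu).$$

By (13) and dominated convergence, $\|\min_{k\le m}e_k\|<\varepsilon/4$ for some $m$. Outside a set of arbitrarily small $\mu$-measure, the first minimizing index agrees with an index function $k(x)$ that is constant on each of finitely many disjoint cubes and selects the zero triple elsewhere. As $\max_{k\le m}e_k\in L^2(\mu)$, we can arrange $\|e_{k(\cdot)}\|<\varepsilon/2$.

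On a cube with triple $(\xi,C_+,C_-)$, add to $f$ the function

$$n^{-1}\zeta(x)\,S(n\langle\xi,x\rangle).$$

Here $S$ is the distance to the nearest integer, and $0\le\zeta\le1$ is a smooth cutoff supported in the cube. Set $c=C_\pm$ according to the sign of $S'(n\langle\xi,x\rangle)$, or $c=C_+$ if $\xi=0$. Set $c=0$ outside the cubes.

Where $\zeta=1$, and outside the cubes, the flux error is at most $e_{k(x)}(x)$. On the remaining set, it is at most a constant times $1+|\nabla f|+|Q|+|\nabla\zeta|/n$. Choose the cutoffs so that this set is small, and then take $n$ large. The total error is then below $\varepsilon$.

Since $c$ is bounded, we may replace the modified function by a $C_c^\infty$ approximation in $H^1(\mu)$. We then mollify $c$ and use dominated convergence. ∎

Condition (12) constrains whole level sets, whereas a flux must cross each connected component separately. The third lemma closes this gap by joining distant regions with thin tubes. Thin connections have been used to create nonlocal limits of diffusion energies by Camar-Eddine and Seppecher (2002).

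**Lemma 12** (Threading). *Let $d\ge3$ and $\rho\in H^1(\mu)$. There are functions $f_n\to\rho$ in $H^1(\mu)$ with the following property. Suppose that, along a subsequence, $\psi_n\rightharpoonup\psi$ in $H^1(\mu)$ and $\nabla\psi_n(x)\in[0,\infty)\,\nabla f_n(x)$ for a.e. $x$. Then $\nabla\psi=\varphi(\rho)\nabla\rho$ a.e. for some Borel $\varphi\ge0$.*

*Proof.* **Step 1: flattening on small balls.** Fix $n$. By cutoff and Section A.2, there is a Lipschitz function $g$ with

$$\|g-\rho\|_{H^1(\mu)}+\mu(g\ne\rho)\le1/n .$$

Let $L$ be its Lipschitz constant. Divide $[-n,n]^d$ into cubes $D_1,\dots,D_m$ of side $h\le1$. Number their centers so that $g(x_1)\le\dots\le g(x_m)$. Let $O_i$ be the open ball around $x_i$ of radius $\eta h$, where $\eta<1/4$.

Choose cutoffs $0\le\zeta_i\le1$ that equal $1$ on $O_i$, are supported in the doubled ball, and satisfy $|\nabla\zeta_i|\le2/(\eta h)$. Put

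$$g_1=g+\sum_i\zeta_i\,\big(g(x_i)-g\big).$$

Then $|\nabla g_1|\le5L$ and $|g_1-g|\le L$. The set $\{g_1\ne g\}$ has volume at most $C_d(\eta n)^d$. We can thus fix $\eta$, independently of $h$, so that $\|g_1-g\|_{H^1(\mu)}+\mu(g_1\ne g)\le1/n$.

For $u\in H^1(\mu)$, let $u^i$ be its Lebesgue average on $O_i$. The Poincaré inequality on a cube gives $\int_{D_i}|u-u^i|^2dx\le C_\eta h^2\int_{D_i}|\nabla u|^2dx$. On $[-n,n]^d$, the density $\mu$ is bounded above and below. We can therefore fix $h$ so small that $Lh\sqrt d\le1/n$ and

$$\sum_i\int_{D_i}|u-u^i|^2\,d\mu\le n^{-2}\|\nabla u\|^2\qquad\text{for all }u\in H^1(\mu). \tag{14}$$

**Step 2: joining the balls in order.** Since $d\ge3$, there are pairwise disjoint smooth embedded arcs $\gamma_i:[0,3]\to\mathbb R^d$, for $i<m$, from a point of $O_i$ to a point of $O_{i+1}$. We choose $\gamma_i$ to meet $\overline{O_i}$ only for $t<1$, to meet $\overline{O_{i+1}}$ only for $t>2$, and to miss the other closed balls.

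Take disjoint tubular neighborhoods $U_i$ of the arcs, with coordinates $(t,z)$, thin enough to have the same intersection properties. On $U_i$, let $\theta_i$ be a smooth nondecreasing function of $t$ alone, equal to $g(x_i)$ for $t\le1$ and to $g(x_{i+1})$ for $t\ge2$.

For small $\beta>0$, let $\omega_i$ be the function $\log(\beta/\operatorname{dist}(x,\gamma_i))/\log(1/\beta)$, clipped to $[0,1]$. It equals $1$ near $\gamma_i$ and is supported in $U_i$. Since $d\ge3$, its $H^1$ norm and the volume of its support tend to zero with $\beta$. Define

$$f_n=g_1+\sum_i\omega_i\,(\theta_i-g_1),$$

with $\beta$ so small that $\|f_n-g_1\|_{H^1(\mu)}+\mu(f_n\ne g_1)\le1/n$. Then $f_n\to\rho$ in $H^1(\mu)$ and $\mu(f_n\ne\rho)\to0$. Moreover, $f_n=g(x_i)$ on $O_i$, and $f_n=\theta_i$ near $\gamma_i$.

**Step 3: the limit is ordered like $\rho$.** Let $\psi_n$ be as in the statement. Its gradient vanishes on each $O_i$, so it equals the constant $\psi_n^i$ there. Near $\gamma_i$, we have $\partial_t\psi_n\ge0$ a.e. Absolute continuity along almost every coordinate line gives $\psi_n^i\le\psi_n^{i+1}$.

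The step functions $\sum_i\psi_n^i1_{D_i}$ and $\sum_ig(x_i)1_{D_i}$ are thus ordered in the same way on $[-n,n]^d$. By (14), Lemma 8 and the choice of $h$, they converge in $L^2_{\rm loc}$ to $\psi$ and $\rho$. Passing to an a.e. convergent subsequence, we find a set $E$ of full measure with

$$\big(\psi(x)-\psi(y)\big)\big(\rho(x)-\rho(y)\big)\ge0\qquad\text{for all }x,y\in E. \tag{15}$$

**Step 4: the gradients.** Put $s=\psi+\rho$. By (15), $\rho=\Theta(s)$ on $E$ for a nondecreasing 1-Lipschitz function $\Theta$, which we extend to $\mathbb R$. Hence, almost everywhere,

$$\nabla\rho=\Theta'(s)\nabla s,\qquad\nabla\psi=\big(1-\Theta'(s)\big)\nabla s .$$

Let $\Theta^-(y)=\inf\{r:\Theta(r)\ge y\}$. Define $\varphi(y)=1/\Theta'(\Theta^-(y))-1$ when $\Theta^-(y)$ is finite and the derivative there is positive, and $\varphi(y)=0$ otherwise. Almost everywhere on $\{\nabla\rho\ne0\}$, we have $\Theta'(s)>0$ and therefore $s=\Theta^-(\rho)$. Thus $\nabla\psi=\varphi(\rho)\nabla\rho$ on this set.

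On $\{\nabla\rho=0\}\cap\{f_n=\rho\}$, we have $\nabla f_n=0$ and hence $\nabla\psi_n=0$ a.e. Therefore

$$\int_{\{\nabla\rho=0\}}|\nabla\psi_n|\,d\mu\le\|\nabla\psi_n\|\;\mu(f_n\ne\rho)^{1/2}\to0 .$$

So $\nabla\psi=0$ on $\{\nabla\rho=0\}$, and the formula holds there as well. ∎

*Proof of Theorem 4.* "⇒": Let $\rho_n\mu\in\mathcal I_\delta$ converge to $\rho\mu$ in total variation. By Proposition 3 and Lemma 8, $\rho_n\to\rho$ weakly in $H^1(\mu)$ and strongly in $L^2(\mu)$. For nonnegative $\varphi\in C_c(0,\infty)$, put $\Psi(s)=\int_0^s\sqrt\varphi$. Identity (11) reads

$$\|\nabla\Psi(\rho_n)\|^2=\int2\rho_n\Psi'(\rho_n)\,\langle\delta,\nabla\Psi(\rho_n)\rangle\,d\mu .$$

In $L^2(\mu)$, the gradients $\nabla\Psi(\rho_n)$ converge weakly to $\nabla\Psi(\rho)$, and $\rho_n\Psi'(\rho_n)$ converges strongly to $\rho\Psi'(\rho)$. The right side thus converges, and the left side is lower semicontinuous. This gives (12).

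"⇐": Let $\rho$ satisfy (12). Put $Y=2\rho\delta-\nabla\rho$, and take $f_n$ from Lemma 12. Among vector fields in $L^2(\mu)$, consider the convex cone

$$\mathcal K_n=\{W:\ \langle W,\nabla f_n\rangle\ge0\text{ a.e.}\}.$$

The gradients of $H^1(\mu)$ functions form a closed subspace, by the Poincaré inequality. Let $\mathcal D$ be its orthogonal complement. We claim that

$$\operatorname{dist}(Y,\ \mathcal K_n+\mathcal D)\to0. \tag{16}$$

Suppose that the distance is at least $\varepsilon>0$ along a subsequence. Projecting $Y$ onto the closure of the cone gives unit vectors $Z_n$ that have nonnegative inner product with all of $\mathcal K_n+\mathcal D$ and satisfy $\mathbb E_\mu\langle Z_n,Y\rangle\le-\varepsilon$. In particular $Z_n\perp\mathcal D$, so $Z_n=\nabla\psi_n$ for some $\psi_n\in H^1(\mu)$ of mean zero.

Let $Z_n'(x)$ be $Z_n(x)$ minus its projection onto the ray $[0,\infty)\nabla f_n(x)$. Then $-Z_n'\in\mathcal K_n$, so $0\le-\mathbb E_\mu\langle Z_n,Z_n'\rangle=-\|Z_n'\|^2$. Hence $\nabla\psi_n$ lies on this ray a.e.

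By the Poincaré inequality, a further subsequence of $\psi_n$ has a weak limit $\psi$, and $\mathbb E_\mu\langle\nabla\psi,Y\rangle\le-\varepsilon$. Lemma 12 gives $\nabla\psi=\varphi(\rho)\nabla\rho$ with $\varphi\ge0$. Apply (12) to $\varphi\wedge m$ and let $m\to\infty$, with dominating function $|\nabla\psi||Y|$. This yields $\mathbb E_\mu\langle\nabla\psi,Y\rangle\ge0$, a contradiction. So (16) holds.

Choose $W_n\in\mathcal K_n$ and $\Lambda_n\in\mathcal D$ with $W_n+\Lambda_n\to Y$. Apply Lemma 11 to $f_n$ and $Q=\nabla f_n+W_n$, with $\varepsilon=1/n$, to obtain $\tilde f_n$ and $c_n$. Then $\tilde f_n\to\rho$ in $L^2(\mu)$, and

$$G_n:=(I-c_n)\nabla\tilde f_n+\Lambda_n-2\tilde f_n\delta\ \longrightarrow\ \nabla\rho+Y-2\rho\delta=0\quad\text{in }L^2(\mu).$$

Since $\operatorname{div}(\mu\Lambda_n)=0$, equation (3) shows that Lemma 10 applies to the drifts $b_{c_n}$. Therefore $\nu_{b_{c_n},\delta}\to\rho\mu$ in total variation. ∎

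### B.3 Proof of Theorem 5

The lower bound alternates two constant stream coefficients in thin layers. The mechanism is that of shear dispersion (Taylor, 1953).

**Lemma 13** (Layers). *Let $C_\pm$ be constant skew matrices such that the vectors $t_\pm=(I-C_\pm)^{-1}\delta$ are distinct, and let $\bar t=(t_++t_-)/2$. There are smooth fields $c_n$, with values in the segment $[C_-,C_+]$ and equal to $C_+$ outside compact sets, such that every prediction $q$ satisfies*

$$\liminf_nF(\nu_{b_{c_n},\delta}\,\|\,q)\ \ge\ |t_+-t_-|^2+F(\mu_{\bar t}\,\|\,q).$$

*Proof.* Put $\xi=t_+-t_-$ and $\bar\rho=\mu_{\bar t}/\mu$. Choose smooth 1-periodic functions $S_n$ with $|S_n|\le1$ and $|S_n'|\le1$, such that $|S_n'|=1$ outside a set of measure $1/n$ per period. Define

$$s_n(x)=S_n'(n\langle\xi,x\rangle),\qquad f_n(x)=\bar\rho(x)\,e^{S_n(n\langle\xi,x\rangle)/n},\qquad c_n=C_++\chi_n\frac{1-s_n}{2}(C_--C_+).$$

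Then $f_n\to\bar\rho$ in $L^2(\mu)$ and $\nabla f_n=(2\bar t+s_n\xi)f_n$.

Where $\chi_n=1$ and $s_n=\pm1$, we have $c_n=C_\pm$ and $\nabla f_n=2t_\pm f_n$. The error $G_n=(I-c_n)\nabla f_n-2f_n\delta$ vanishes there. The remaining set has $\mu$-measure tending to zero, and $|G_n|\le C\bar\rho\in L^2(\mu)$. Hence $\|G_n\|\to0$.

Write $\nu_{b_{c_n},\delta}=\rho_n\mu$. By Lemma 10, $\rho_n\to\bar\rho$ and $\nabla\log\rho_n-2\bar t-s_n\xi\to0$ in measure. Put $v=\nabla\log(\mu_{\bar t}/q)$, which is continuous. On any ball $O$, the two nonnegative functions

$$\rho_n\,|\nabla\log(\rho_n\mu/q)|^2\qquad\text{and}\qquad\bar\rho\,|s_n\xi+v|^2$$

differ by a term tending to zero in measure. The second is uniformly bounded on $O$, so the integral of its excess over the first tends to zero.

Also, $s_n^2\to1$ in measure. Moreover $s_n\rightharpoonup0$, because $s_n$ is bounded and is a directional derivative of a uniformly small function. Therefore

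$$\liminf_nF(\rho_n\mu\,\|\,q)\ge\int_O\big(|\xi|^2+|v|^2\big)\,d\mu_{\bar t}.$$

Let $O$ increase to $\mathbb R^d$. ∎

*Proof of Theorem 5.* The Cayley transform $U=2M-I=(I+C_*)M$ is orthogonal, and $N=(UT)^\perp$ has dimension at least two. Since $\langle M\tau,U\tau\rangle=|M\tau|^2$, we have $N\cap MT=\{0\}$.

Let $w\in N$ with $|w|=|\delta|$, and put $t=(\delta+w)/2$. Because $N\cap MT=\{0\}$, at most one such $w$ has $t\in MT$. For any other $w$, define a linear map $C$ on $MT\oplus\mathbb Rt$ by

$$CM\tau=M\tau-\tau\quad(\tau\in T),\qquad Ct=t-\delta. \tag{17}$$

On $MT$, this map equals $C_*$. Moreover,

$$\langle Ct,t\rangle=\tfrac14\big(|w|^2-|\delta|^2\big)=0,\qquad\langle Ct,M\tau\rangle+\langle CM\tau,t\rangle=\tfrac12\big(\langle w,U\tau\rangle-\langle\delta,\tau\rangle\big)=0 .$$

Thus $\langle Cy,y\rangle=0$ on the domain of $C$, so $C$ extends to a skew matrix on $\mathbb R^d$.

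Choose $w$ so that this construction applies to both $w$ and $-w$. It gives matrices $C_\pm$ with $t_\pm=(\delta\pm w)/2$. In particular, $\bar t=\delta/2$ and $|t_+-t_-|=|\delta|$.

The fields $c_n$ of Lemma 13 take values in $[C_-,C_+]$. By (17), they satisfy $(I-c_n(x))M\tau=\tau$ for all $x$ and all $\tau\in T$. Equation (3) then shows that $\mu_{M\tau}$ is stationary for $b_{c_n}+\tau$, so $b_{c_n}\in\mathcal B_T$. Lemma 13 now gives (8).

By (6), the prediction $\mu_{\delta/2}$ has risk $|\delta|^2$. Every other prediction has $F(\mu_{\delta/2}\|q)>0$, and hence larger risk. ∎

### B.4 Proof of Theorem 6

For $b\in\mathcal B$, write $\nu=\nu_{b,\delta}=\rho\mu$ and $u=\nabla\log\rho$. By (5), there is a number $\alpha$ with

$$\mathbb E_\nu|u|^2=2\,\mathbb E_\nu\langle\delta,u\rangle=4\alpha|\delta|^2 .$$

Expanding the square gives, for every $\ell\in\mathbb R$,

$$F(\nu\,\|\,\mu_{\ell\delta})=4|\delta|^2\big(\ell^2+(1-2\ell)\alpha\big). \tag{18}$$

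Taking $\ell=0$ and $\ell=1$ shows that $\alpha\in[0,1]$.

Now let $b=b_c$ with $\|c\|_{\rm op}\le\kappa$. By (3), the field $\nu\,((I-c)u-2\delta)$ is divergence-free. Test this against $2\chi_R\langle\delta,x\rangle$, whose gradient is bounded uniformly in $R$, and let $R\to\infty$. Using $\langle u,cu\rangle=0$, we obtain

$$4|\delta|^2(1-\alpha)=\mathbb E_\nu\langle2\delta,\,2\delta-u\rangle=-\mathbb E_\nu\langle2\delta-u,\,cu\rangle\le4\kappa|\delta|^2\sqrt{\alpha(1-\alpha)} .$$

Hence $\alpha\ge1/(1+\kappa^2)$. Substituting into (18) with $\ell=\lambda$ and $\ell=1$ gives both upper bounds.

For the lower bounds, choose a plane in $T^\perp$ containing $\delta$. Let $J$ rotate this plane by a right angle and vanish on its orthogonal complement. If $c$ is a scalar field times $J$, then $c\tau=0$ for $\tau\in T$, so by (3) all training laws are preserved.

Put $k=\min\{\kappa,1\}$ and $C_\pm=\pm kJ$. Then $\lambda=1/(1+k^2)$ and $t_\pm=\lambda(\delta\pm kJ\delta)$. Lemma 13 gives

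$$\sup_{b\in\mathcal B_T^\kappa}F(\nu_{b,\delta}\,\|\,q)\ge4\lambda(1-\lambda)|\delta|^2+F(\mu_{\lambda\delta}\,\|\,q).$$

This proves minimaxity and uniqueness.

By (4), the constant field $c=\kappa J$ has $\alpha=1/(1+\kappa^2)$, so it attains the bound for $\mu_\delta$. The remaining entries of Table 1 follow from (18), by taking $c=0$ or letting $\kappa\to\infty$. ∎

### B.5 Proof of Corollary 7

Let $b\in\mathcal B_T$ and $\nu=\nu_{b,\delta}=\rho\mu$. Since $\rho\in L^2(\mu)$, all moments of $\nu$ are finite. Gaussian integration by parts gives $\mathbb E_\nu X=\Sigma\vartheta$, where $\vartheta=\mathbb E_\nu\nabla\log\rho$. By (6) and Jensen's inequality, $|\vartheta-\delta|\le|\delta|$.

Testing stationarity against $\chi_Rx_i$ gives $\mathbb E_\nu b=-\delta$. Also, $2\,\mathbb E_\nu b_*=-(I-C_*)\vartheta$. For $\tau\in T$, equation (9) and $\langle\tau,\delta\rangle=0$ therefore yield

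$$0=\langle M\tau,\,(I-C_*)\vartheta-2\delta\rangle=\langle U\tau,\,\vartheta-\delta\rangle .$$

Thus $w=\vartheta-\delta$ lies in $N$, which proves the inclusion.

By (4), the matrices constructed in (17) give linear drifts in $\mathcal B_T$ with interventional means $\Sigma(\delta+w)$. This covers all $w\in N$ with $|w|=|\delta|$, except at most one. The closure of the set of attained means thus contains every antipodal pair $\Sigma(\delta\pm w)$. By the triangle inequality, the center $\Sigma\delta$ is minimax in every norm.

Finally, $\mu_{\delta/2}=\mathcal N(\Sigma\delta,\Sigma)$. Relative to this law, the inequalities of Talagrand (1996) and Gross (1975) read $\mathcal W_2^2\le2\|\Sigma\|_{\rm op}\mathrm{KL}$ and $\mathrm{KL}\le\frac12\|\Sigma\|_{\rm op}F$. With (6), they give

$$\mathcal W_2(\nu,\mu_{\delta/2})\le\|\Sigma\|_{\rm op}|\delta| .$$

If $T=\{0\}$, then $N=\mathbb R^d$. Since $\mathcal W_2$ dominates the distance between means, antipodal pairs with $w$ approaching a top eigenvector of $\Sigma$ give the matching lower bound. ∎
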